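# The Mean-Square Price of Near-Optimal Stochastic $\mathcal W_\infty$ Control via Linear Dynamic Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the least mean-square ultimate bound of a linear Itô diffusion can grow when its $\mathcal W_\infty$-index is pushed to within a factor $1+\varepsilon$ of the infimum. Controllers are linear, time-invariant and of any finite order, and the disturbance-to-measurement channel has no imaginary-axis zeros. Let $q\ge1$ be the relative degree of that channel minus that of the noise. For multivariable plants, the bound is $O(\varepsilon^{-(2q-1)})$ if the infimum exceeds the high-frequency floor created by the Sobolev derivative term. It is $O(\varepsilon^{-\max\{1,4q-4\}})$ if the infimum equals the floor. Both exponents are attained for every $q$. The leading constant is obtained for single-input single-output plants at the floor with a matched disturbance, $q\ge2$ and an explicit sign condition. For these plants, no fixed controller order attains it.

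**Keywords:** Stochastic Control, Robust Control, Dynamic Output Feedback, $\mathcal W_\infty$ Control, Mixed $\mathcal H_2/\mathcal H_\infty$ Control, Performance Limitations.

## 1. Introduction

Minimizing a stationary variance under a worst-case gain constraint has been studied since the late 1980s. Riccati and linear matrix inequality (LMI) methods minimize an upper bound on the variance (Bernstein and Haddad, 1989; Scherer et al., 1997). The true optimum is harder to describe. Megretski (1994) has shown that it generally requires infinite order, and Malik et al. (2024) have characterized it for discrete-time full-information problems.

The $\mathcal W_\infty$ framework measures the worst-case gain in a Sobolev norm, which also penalizes the derivative of the cost variable (Aliyu and Boukas, 2011; Cardoso et al., 2021). Cardoso and Raffo (2026) have extended it to Itô diffusions through the expected state. Their semidefinite program fixes an index $\gamma$ and seeks an output-feedback controller with a small mean-square ultimate bound, and their example favors small indices. They leave open how small this bound can be as the index decreases.

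This problem has two special features. The disturbance does not reach the measurement directly, so the problem is singular. It does reach the derivative of the state directly, so the index has a floor that no controller can lower.

The closest earlier results concern singularity. Zames and Francis (1983) have approximated improper $\mathcal H_\infty$-optimal controllers by high-frequency roll-off. Freudenberg and Looze (1985) have bounded the sensitivity peak from below under a prescribed pointwise roll-off. For singular linear-quadratic problems of order $r$, Guerra and Sarychev (2008) have shown that the energy of $\varepsilon$-optimal inputs generically grows with exponent $2r-1$. None of these works gives the least variance near a singular $\mathcal H_\infty$ optimum.

The present work shows that an analogue of the linear-quadratic exponent holds above the floor, and that the exponent can almost double at the floor. It makes two contributions, under Assumption 1 below:

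1. It constructs controllers for multivariable plants that achieve the exponents $2q-1$ and $\max\{1,4q-4\}$ (Theorem 1).
2. It proves matching lower bounds for classes of single-input single-output plants, against linear time-invariant controllers of every finite order (Theorem 2 and Corollary 1). At the floor, for $q\ge2$ and under a sign condition, it also gives the leading constant.

**Notation and definitions.** A prime denotes the transpose, $(\cdot)^*$ the conjugate transpose, and $(\cdot)^+$ the pseudoinverse. The symbol $|\cdot|$ is the Euclidean or spectral norm, and a *contraction* is a matrix of norm at most one. The open right half-plane is $\mathbb C_+$, and $\mathcal{RH}_\infty$ is the set of real, rational, proper, stable matrices. The norm of the Hardy space $\mathcal H_2$ is given by $\|f\|_2^2=\frac1{2\pi}\int\operatorname{tr}(f^*f)(j\omega)\,d\omega$. Integrals are over $\mathbb R$. The letter $C$ denotes constants that may depend on the fixed data, but not on $\varepsilon$, $\Omega$ or $\omega$. We write $a\asymp b$ if $a/C\le b\le Ca$, and $a\sim b$ if $a/b\to1$.

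## 2. Preliminaries

Consider the plant and controller

$$
\mathcal P:\begin{cases}dx=(Ax+Bu+Dw)\,dt+E_x\,dm,\\ dy=A_yx\,dt+E_y\,d\delta,\\ z=\mathcal E\{x\},\end{cases}
\qquad
\mathcal K:\begin{cases}dx_f=A_fx_f\,dt+B_f\,dy,\\ u\,dt=C_fx_f\,dt+D_f\,dy.\end{cases}
$$

Here $x\in\mathbb R^n$, the disturbance $w$ is deterministic, and $m,\delta$ are independent standard Brownian motions. The dimension of $x_f$ is arbitrary. Every controller considered makes the closed-loop drift matrix Hurwitz.

Fix weights $\Gamma_0,\Gamma_1>0$, and let $G$ be the closed-loop transfer matrix from $w$ to $(\Gamma_0^{1/2}z,\Gamma_1^{1/2}\dot z)$. The $\mathcal W_\infty$ gain is $\|G\|_\infty$. Every controller gives

$$
G(\infty)=D_0\triangleq\begin{bmatrix}0\\ \Gamma_1^{1/2}D\end{bmatrix},
\qquad\text{so}\qquad
\gamma_{\rm opt}\triangleq\inf_{\mathcal K}\|G\|_\infty\ \ge\ \gamma_0\triangleq|D_0|.
$$

We call $\gamma_0$ the *floor*. Let $J(\mathcal K)=\lim_{t\to\infty}\mathcal E\{|x(t)|^2\}$ for $w=0$, and define

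$$
V(\gamma)\triangleq\inf\{J(\mathcal K):\|G\|_\infty<\gamma\}.
$$

The same infimum over controllers of order at most $\ell$ is denoted by $V_\ell(\gamma)$.

**Remark 1.** Every valid mean-square ultimate bound on $(x,x_f)$, for a controller of gain below $\gamma$, is at least $V(\gamma)$. The closed loop analyzed in Theorem 1 of Cardoso and Raffo (2026) corresponds to $E_y=0$, which is allowed here. That theorem is not used below.

Let $P_w=A_y(sI-A)^{-1}D$ and $P_n=[\,A_y(sI-A)^{-1}E_x\;\;E_y\,]$, both assumed nonzero. Let $r$ be the largest order of a zero at infinity of $P_w$. For scalar $P_w$, this is its relative degree. Let $\nu\ge0$ be the integer for which $\Sigma\triangleq\lim_{s\to\infty}s^\nu P_n(s)$ is finite and nonzero, and put

$$q\triangleq r-\nu.$$

In particular, $q=r$ if $E_y\ne0$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $(A_y,A)$ is detectable, $B$ has full column rank, and $q\ge1$. The pencil $\begin{bmatrix}A-sI&D\\A_y&0\end{bmatrix}$ has its normal rank at every point of the imaginary axis.

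Choose $F,L$ so that $A_F=A-BF$ and $A_L=A-LA_y$ are Hurwitz. By the Youla parametrization (Zhou et al., 1996), the achievable pairs $(G,J)$ are

$$
G=T_1+T_2QT_3,\qquad J=\|N_0+HQT_4\|_2^2,\qquad Q\in\mathcal{RH}_\infty. \tag{1}
$$

Here $T_1$ and $N_0$ belong to the observer-based controller with gains $F,L$, and

$$
H=(sI-A_F)^{-1}B,\qquad T_2=\begin{bmatrix}\Gamma_0^{1/2}H\\ \Gamma_1^{1/2}sH\end{bmatrix},\qquad [\,T_3\;\;T_4\,]=\big(I-A_y(sI-A_L)^{-1}L\big)[\,P_w\;\;P_n\,].
$$

All these matrices lie in $\mathcal{RH}_\infty$. Since $sH-A_FH=B$, the matrix $T_2$ has a constant left inverse $T_2^\sharp$.

Let $\mathcal A$ be the set of $\Delta\in\mathcal{RH}_\infty$ of the form $T_2QT_3$, where $Q$ is real rational, possibly improper, and has no finite poles in $\overline{\mathbb C}_+$. This linear space is closed under multiplication by scalar functions in $\mathcal{RH}_\infty$. It also contains $\Delta X\Delta$ whenever $\Delta\in\mathcal A$ and $X\in\mathcal{RH}_\infty$.

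**Lemma 1.** Under Assumption 1, the following properties hold:

1) If $\Delta\in\mathcal A$, $\Delta=O(s^{-q})$ at infinity, and $\|T_1+\Delta\|_\infty<\gamma$, then $V(\gamma)\le C+C\|(s+1)^{q-1}\Delta\|_2^2$.

2) Some $\Delta\in\mathcal A$ satisfies $\|T_1+\Delta\|_\infty\le\gamma_{\rm opt}$.

*Proof.* The Smith form over $\mathcal{RH}_\infty$ (Vidyasagar, 1985) gives $T_3=U_1\operatorname{diag}(\tau_1,\dots,\tau_l,0)U_2$, where $U_1,U_2$ are invertible in $\mathcal{RH}_\infty$. The $\tau_i$ have relative degree at most $r$, and by Assumption 1 they have no imaginary-axis zeros. For $\Delta=T_2QT_3\in\mathcal A$, set

$$
Q_\Delta\triangleq T_2^\sharp\Delta\,U_2^{-1}\operatorname{diag}(\tau_1^{-1},\dots,\tau_l^{-1},0)U_1^{-1}=QU_1\operatorname{diag}(I,0)U_1^{-1}.
$$

Then $\Delta=T_2Q_\Delta T_3$, the matrix $Q_\Delta$ has no finite poles in $\overline{\mathbb C}_+$, and

$$
|Q_\Delta(j\omega)|\le C(1+|\omega|)^r|\Delta(j\omega)|. \tag{2}
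$$

1\) Replace $\Delta$ by $(1+s/\lambda)^{-\nu}\Delta$. This does not increase $|\Delta(j\omega)|$. Since $\Delta$ is strictly proper, it preserves the strict gain inequality for large $\lambda$. Now $Q_\Delta$ is proper by (2), and $|HQ_\Delta T_4|\le C(1+|\omega|)^{q-1}|\Delta|$ on the axis. The claim follows from (1).

2\) Every level above $\gamma_{\rm opt}$ is achieved by a controller of order at most $n$, with no regularity assumptions (Gahinet and Apkarian, 1994). Hence there are closed loops $T_1+\Delta_i$ of degree at most $2n$ whose norms tend to $\gamma_{\rm opt}$. By Montel's theorem, a subsequence converges locally uniformly on $\mathbb C_+$ to a function $T_1+\Delta$ bounded by $\gamma_{\rm opt}$.

A limit of rational functions of bounded degree is rational, as is seen by jointly normalizing the coefficients of numerator and denominator. Thus $\Delta\in\mathcal{RH}_\infty$.

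Define $Q_\Delta$ by the first formula above. The analytic functions $Q_{\Delta_i}$ converge to it locally uniformly away from the zeros of $\tau_1\cdots\tau_l$, and hence on all of $\mathbb C_+$ by the maximum principle. So $Q_\Delta$ has no poles in $\mathbb C_+$. It has none on the axis either, and $\Delta=T_2Q_\Delta T_3\in\mathcal A$. ∎

## 3. Synthesis of Near-Optimal $\mathcal W_\infty$ Controllers

The function $T_1+\Delta$ of Lemma 1 has some value $D_1$ at infinity, whereas a true closed loop has the value $D_0$. We join these values at high frequency without leaving $T_1+\mathcal A$. The next lemma controls the error made at the joint.

**Lemma 2.** For each contraction $D_1$ there is a constant $C$ with the following property. If $D_1+\alpha$ and $D_1+\beta$ are complex contractions, then $|D_1+\alpha+\beta|\le1+C|\alpha||\beta|$.

*Proof.* We may assume $|\alpha|\le|\beta|$. Put $P=I-D_1^*D_1$. Define $P_\alpha$ by $P+P_\alpha=I-(D_1+\alpha)^*(D_1+\alpha)\ge0$, and define $P_\beta$ likewise. Then $|P_\alpha|\le2|\alpha|$ and $|P_\beta|\le2|\beta|$.

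Take a unit vector $v$, its orthogonal projection $v_0$ on $\ker P$, and $v_1=\frac12P^+P_\alpha(v+v_0)=O(|\alpha|)$. Since $v_0^*P_\alpha v_0\ge0$,

$$
2\operatorname{Re}v^*Pv_1=\operatorname{Re}\,(v-v_0)^*P_\alpha(v+v_0)\le v^*P_\alpha v.
$$

Therefore

$$
0\le(v+v_1)^*(P+P_\beta)(v+v_1)\le v^*(P+P_\alpha+P_\beta)v+C|\alpha||\beta|.
$$

The claim follows because $I-(D_1+\alpha+\beta)^*(D_1+\alpha+\beta)=P+P_\alpha+P_\beta-\alpha^*\beta-\beta^*\alpha$. ∎

**Lemma 3.** Let $D_0,D_1$ be real contractions, and let $\Delta_\infty=D_1-D_0$. Suppose that either (a) $\chi=1$, or (b) $|D_0|<1$ and $\chi=(1+s)^{-q}$. Then there is $X\in\mathcal{RH}_\infty$ with $X(0)=0$ such that

$$
Y\triangleq D_0+\chi\,(\Delta_\infty-\Delta_\infty X\Delta_\infty)
$$

satisfies $\|Y\|_\infty\le1$ and $Y(\infty)=D_0$.

*Proof.* If $\Delta_\infty=0$, take $X=0$. Otherwise put $\Lambda=I-D_0'D_0\ge0$.

(a) The kernel of $\Delta_\infty$ has a complement that is orthogonal to it for the semidefinite form $\Lambda$. Let the columns of $W$ be a basis of this complement, and set $M=W'(I-D_1'D_0)W$. Then

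$$
M+M'=W'\big(I-D_1'D_1+\Lambda+\Delta_\infty'\Delta_\infty\big)W>0.
$$

Hence $X=sW(sI+M)^{-1}(\Delta_\infty W)^+$ lies in $\mathcal{RH}_\infty$, and it gives $Y(\infty)=D_0$.

Write any vector as $v=Wv_1+v_0$ with $\Delta_\infty v_0=0$. Put $\zeta_0=s(sI+M)^{-1}v_1$ and $\zeta_1=v_1-\zeta_0$, so that $M\zeta_0=s\zeta_1$. Then

$$
v=(W\zeta_1+v_0)+W\zeta_0,\qquad Y(s)v=D_1(W\zeta_1+v_0)+D_0W\zeta_0.
$$

Both $D_i$ are contractions, and $v_0^*(I-D_1'D_0)W=v_0^*\Lambda W=0$. For $s\in\mathbb C_+$ this gives

$$
|v|^2-|Y(s)v|^2\ge2\operatorname{Re}\zeta_1^*M\zeta_0=2\operatorname{Re}(s)|\zeta_1|^2\ge0.
$$

(b) This case uses the classical Möbius map of the matrix ball. With $\tilde D=\Lambda^{-1}D_0'$, completing the square gives

$$
|v|^2-|D_0v+\zeta|^2=(v-\tilde D\zeta)^*\Lambda(v-\tilde D\zeta)-\zeta^*(I+D_0\tilde D)\zeta. \tag{3}
$$

Let $S=I-(1-\chi)\tilde D\Delta_\infty$ and $\zeta=\Delta_\infty v$. Since $Sv-\tilde D\chi\zeta=v-\tilde D\zeta$, applying (3) to $(v,\zeta)$ and to $(Sv,\chi\zeta)$ yields

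$$
|Sv|^2-|D_0Sv+\chi\zeta|^2\ge|v|^2-|D_1v|^2+(1-|\chi|^2)|\zeta|^2\ge0. \tag{4}
$$

On $\overline{\mathbb C}_+\cup\{\infty\}$ we have $|\chi|<1$, except at $s=0$, where $S=I$. Thus $Sv=0$ forces $\zeta=0$ and $v=0$, so $S^{-1}\in\mathcal{RH}_\infty$.

Take $X=-(1-\chi)S^{-1}\tilde D$. Then $Y=D_0+\chi\Delta_\infty S^{-1}$, which is contractive by (4). ∎

**Theorem 1.** Let Assumption 1 hold, and let $\gamma=(1+\varepsilon)\gamma_{\rm opt}$ with $0<\varepsilon\le1$. Then:

1) $\gamma_{\rm opt}=\max\{\gamma_0,\ \inf_{\Delta\in\mathcal A}\|T_1+\Delta\|_\infty\}$.

2) If $\gamma_{\rm opt}>\gamma_0$, then $V(\gamma)\le C\varepsilon^{-(2q-1)}$.

3) If $\gamma_{\rm opt}=\gamma_0$, then $V(\gamma)\le C\varepsilon^{-\max\{1,4q-4\}}$.

*Proof.* Fix any $\Delta\in\mathcal A$, and scale both weights so that $\max\{\gamma_0,\|T_1+\Delta\|_\infty\}=1$. Apply Lemma 3 with $D_1=D_0+\Delta(\infty)$. For $\Omega\ge1$, define

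$$
\Delta_\Omega(s)=\chi(s/\Omega)\big[\Delta(s)-\Delta(s)X(s/\Omega)\Delta(s)\big]\in\mathcal A.
$$

At $s=j\omega$, put $\alpha=T_1+\Delta-D_1$ and $\beta=Y(s/\Omega)-D_1$. Then

$$
|\alpha|+|\Delta-\Delta_\infty|\le\frac{C}{1+|\omega|},\qquad
|\beta|+|X(s/\Omega)|+|1-\chi(s/\Omega)|\le\frac{C|\omega|}{\Omega}.
$$

It follows that $T_1+\Delta_\Omega=D_1+\alpha+\beta+O(1/\Omega)$, uniformly in $\omega$. Lemma 2 gives

$$
\|T_1+\Delta_\Omega\|_\infty\le1+C/\Omega. \tag{5}
$$

If $\gamma_0<1$, use case (b). Then $|\Delta_\Omega(j\omega)|\le C(1+|\omega|/\Omega)^{-q}$, so $\|(s+1)^{q-1}\Delta_\Omega\|_2^2\le C\Omega^{2q-1}$.

If $\gamma_0=1$, use case (a). Since $Y(\infty)=D_0$, we have $|\Delta_\Omega(j\omega)|\le C\Omega/(\Omega+|\omega|)$. For $q=1$ this gives $\|\Delta_\Omega\|_2^2\le C\Omega$.

For $q\ge2$, add a second roll-off, $\tilde\Delta_\Omega=(1+s/\Omega^2)^{1-q}\Delta_\Omega$. It changes $\Delta_\Omega$ by at most $C/\Omega$ on the axis, so (5) persists. Moreover,

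$$
\|(s+1)^{q-1}\tilde\Delta_\Omega\|_2^2\le C\Omega^2\int\frac{(1+|\omega|)^{2q-4}}{(1+|\omega|/\Omega^2)^{2q-2}}\,d\omega\le C\Omega^{4q-4}.
$$

Take $\Omega$ to be a large multiple of $1/\varepsilon$ and apply part 1 of Lemma 1. In each case $V(1+\varepsilon)$ is finite for all $\varepsilon>0$, so $\gamma_{\rm opt}\le1$. This proves one inequality in 1), and the other follows from (1). Choosing $\Delta$ from part 2 of Lemma 1 gives 2) and 3). ∎

## 4. Lower Bounds for Dynamic Output-Feedback $\mathcal W_\infty$ Controllers

We now show that the second roll-off, at frequency $\varepsilon^{-2}$, cannot be avoided in general.

**Assumption 2.** The signals $u,w,y$ are scalar, $D=B$, and $(A,B,A_y)$ is minimal.

Write $a(s)=\det(sI-A)$, $P_w=b/a$ and $(sI-A)^{-1}B=\mathbf n/a$. Let $b_0$ be the leading coefficient of $b$. By controllability, $\mathbf n(s)$ never vanishes. There is therefore a monic Hurwitz polynomial $d$ of degree $n$ with

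$$
|\Gamma_0^{1/2}\mathbf n(j\omega)|^2+\omega^2|\Gamma_1^{1/2}\mathbf n(j\omega)|^2=\gamma_0^2|d(j\omega)|^2.
$$

Choose $F$ so that $\det(sI-A_F)=d$, and define

$$
R=\frac da,\qquad \kappa_0=\lim_{s\to\infty}s(R-1)=FB,\qquad c=\frac{|B||\Sigma|}{|b_0|}.
$$

Then $H=\mathbf n/d$ and $|T_2(j\omega)|=\gamma_0$. Equation (1) becomes

$$
G=T_2\Phi,\qquad \Phi=\Phi_0+QT_3,\qquad \Phi_0=1+F(sI-A_L)^{-1}B=1+\frac{\kappa_0}s+O(s^{-2}).
$$

In particular, $\|G\|_\infty=\gamma_0\|\Phi\|_\infty$.

Let $Z\in\mathbb R^{k\times k}$ be a companion matrix whose eigenvalues are the zeros of $b$ in $\mathbb C_+$, with multiplicity. Let $e$ be a cyclic vector of $Z$, and put $\Theta=\det(sI-Z)/\det(sI+Z)$. Call $\Phi\in\mathcal{RH}_\infty$ an *interpolant* if $\Phi(Z)=R(Z)$, and set

$$I[\Phi]\triangleq\|(s+1)^{q-1}(\Phi-\Phi_0)\|_2^2.$$

For a controller with transfer function $K$, we have $\Phi-R=RP_wK/(1-P_wK)$, and $K/(1-P_wK)$ is stable. Hence every closed-loop $\Phi$, including $\Phi_0$, is an interpolant. Since $T_3=b/\det(sI-A_L)$, the set $T_1+\mathcal A$ consists exactly of the products $T_2\Phi$ with $\Phi$ an interpolant.

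**Lemma 4.** Fix $\bar\rho,\eta>0$. Every controller with $\|\Phi\|_\infty\le\bar\rho$ satisfies

$$|J-c^2I[\Phi]|\le\eta I[\Phi]+C.$$

Conversely, if $\Psi$ is an interpolant with $\|\Psi\|_\infty<\rho$ and $I[\Psi]<\infty$, then some controller has $\|\Phi\|_\infty<\rho$ and $I[\Phi]\le I[\Psi]$.

*Proof.* On the axis, the Frobenius norm of $HQT_4$ equals $|H||T_4||T_3|^{-1}|\Phi-\Phi_0|$. The factor multiplying $|\Phi-\Phi_0|$ is continuous and asymptotic to $c|\omega|^{q-1}$. A bounded frequency interval contributes at most a constant, and Young's inequality handles the cross term with $N_0$.

For the converse, take $\Phi=\Phi_0+(1+s/\lambda)^{-\nu}(\Psi-\Phi_0)$ with $\lambda$ large. ∎

Let $\Xi>0$ solve $Z\Xi+\Xi Z'=ee'$. Define the Pick matrix and its threshold by

$$
\Pi(\rho)=\rho^2\Xi-R(Z)\Xi R(Z)',\qquad \rho_P=\min\{\rho\ge0:\Pi(\rho)\ge0\}.
$$

By the Nevanlinna–Pick theorem (Ball et al., 1990), $\rho_P$ is the infimum of the norms of interpolants. Theorem 1 therefore gives

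$$\gamma_{\rm opt}=\gamma_0\rho_1,\qquad \rho_1\triangleq\max\{1,\rho_P\}.$$

For $\rho>\rho_P$ and a sign $\sigma=\pm1$, put

$$
e_1=\sigma\rho e,\qquad e_2=R(Z)e,\qquad \xi=\Pi(\rho)^{-1}(e_1-e_2),\qquad \kappa_\sigma(\rho)=(e_1-e_2)'\xi\ge0,
$$

and $h_i(s)=1-e_i'(sI+Z')^{-1}\xi$ for $i=1,2$. If $k=0$, then $\rho_P=\kappa_\sigma=0$ and $h_i=\Theta=1$.

Diagonalize $\Xi$ and $\Pi(\rho_1)\ge0$ simultaneously in $\Pi(\rho)=\Pi(\rho_1)+(\rho^2-\rho_1^2)\Xi$. This leaves two possibilities as $\rho\downarrow\rho_1$:

- If $\sigma\rho_1e-e_2$ is orthogonal to $\ker\Pi(\rho_1)$, then $\xi$ and $\kappa_\sigma$ have finite limits.
- Otherwise, $(\rho-\rho_1)\xi$ and $(\rho-\rho_1)\kappa_\sigma$ have finite nonzero limits.

In both cases, $|\xi|\le C(1+\kappa_\sigma)$.

The next lemma uses an all-pass member of Nevanlinna's classical parametrization of interpolants.

**Lemma 5.** The function $\Phi_\sigma=\sigma\rho h_1/h_2$ is an interpolant with $\|\Phi_\sigma\|_\infty\le\rho$, and $e_2'\xi=\operatorname{tr}Z-\kappa_\sigma/2$. For every interpolant $\Phi$ with $\|\Phi\|_\infty\le\rho$, the function

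$$
U\triangleq\sigma(\Phi_\sigma-\Phi)\frac{h_2^2}{\Theta}=\rho\,h_2(s)h_2(-s)-\sigma\Phi\frac{h_2^2}{\Theta} \tag{6}
$$

has nonnegative real part on $\mathbb C_+$.

*Proof.* Let $\varphi=(sI+Z')^{-1}\xi$. From $Z\Pi+\Pi Z'=e_1e_1'-e_2e_2'$ and $\Pi\xi=e_1-e_2$, we obtain

$$
\begin{aligned}
|h_2|^2-|h_1|^2&=2\operatorname{Re}(s)\,\varphi^*\Pi\varphi,\\
e_1h_1-e_2h_2&=(sI-Z)\Pi\varphi,\\
\Pi(Z'-\xi e_1')&=(-Z+e_2\xi')\Pi.
\end{aligned}
$$

By the first identity, a zero of $h_2$ in $\mathbb C_+$ would force $\varphi=0$ there, and then $h_2=1$. So there is no such zero, and $\|\Phi_\sigma\|_\infty\le\rho$.

By the second, $(sI-Z)^{-1}(e_1h_1-e_2h_2)$ is analytic in $\mathbb C_+$. Integrating it around the spectrum of $Z$ gives $h_1(Z)e_1=h_2(Z)e_2$. Since $e$ is cyclic, $\Phi_\sigma(Z)=R(Z)$.

The third identity is a similarity. Comparing traces gives the formula for $e_2'\xi$. Comparing characteristic polynomials gives $h_1(s)=\Theta(s)h_2(-s)$, which proves the equality in (6).

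The first expression in (6) shows that $U\in\mathcal{RH}_\infty$. The second shows that $\operatorname{Re}U\ge(\rho-|\Phi|)|h_2|^2\ge0$ on the axis, and hence $\operatorname{Re}U\ge0$ on $\mathbb C_+$. ∎

The leading constant comes from a problem that does not depend on the plant. For $q\ge2$, define

$$
C_q\triangleq\inf\Big\{\frac1\pi\int\omega^{2q-2}g^2\ :\ g\le1,\ \int g=\pi,\ \int\omega^ig=0\ \ (1\le i\le q-2)\Big\}, \tag{7}
$$

where $g$ ranges over even real functions with $(1+|\omega|)^{q-2}g$ integrable.

**Lemma 6.** The following properties hold:

1) $C_q\ge\frac{2}{2q-1}\big(\frac{\pi(2q-3)}{4q-4}\big)^{2q-2}$, with equality for $q=2,3$. In particular, $C_2=\pi^2/24$ and $C_3=81\pi^4/10240$.

2) Let $f\in\mathcal H_2$ be real on $(0,\infty)$. If $p=1-1/s+s^{1-q}f$ has nonnegative real part on $\mathbb C_+$, then $\|f\|_2^2\ge C_q$. The inequality is strict if $f$ is rational.

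3) $C_q$ is finite. For each $\eta>0$ there is $p\in\mathcal{RH}_\infty$ with $p(0)=0$, $\operatorname{Re}p(j\omega)\ge-\eta$ and $\|s^{q-1}(p-1+1/s)\|_2^2\le C_q+\eta$.

*Proof.* A bounded, compactly supported, even function with the required moments can be made to satisfy $g\le1$ by the dilation $g(\omega/t)/t$. Thus $C_q<\infty$.

1\) Let $\omega_0=\pi(2q-3)/(4q-4)$. The function $g_0=\min\{1,(\omega_0/\omega)^{2q-2}\}$ has integral $\pi$. It minimizes $\omega^{2q-2}g^2-2\omega_0^{2q-2}g$ pointwise over $g\le1$. Hence its cost, $2\omega_0^{2q-2}/(2q-1)$, is a lower bound for (7). It is feasible for $q=2,3$.

2\) Put $g(\omega)=-\operatorname{Re}[(j\omega)^{1-q}f(j\omega)]$. The real and imaginary parts of an $\mathcal H_2$ function have equal $\mathcal L_2$ norms, so

$$
\|f\|_2^2=\frac1\pi\int\omega^{2q-2}g^2. \tag{8}
$$

By the Herglotz theorem (Garnett, 1981), $\operatorname{Re}p$ is the Poisson integral of a positive measure plus a multiple of $\operatorname{Re}s$. That multiple is zero, because $p\to1$ along the positive axis. Away from $\omega=0$, the function $\operatorname{Re}p$ converges to its boundary value $1-g$ locally in $\mathcal L_2$. The measure is therefore $(1-g)\,d\omega$ plus a mass $\pi a_0\ge0$ at the origin.

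Consequently $g\le1$, and $g$ is locally integrable. By (8) and the Cauchy–Schwarz inequality, $(1+|\omega|)^{q-2}g$ is integrable. We obtain

$$
p(s)=1+\frac{a_0}s-\frac1\pi\int\frac{g(\omega)\,d\omega}{s-j\omega}
=1+\frac{a_0}s-\frac1\pi\sum_{i=0}^{q-2}\frac{\int(j\omega)^ig}{s^{i+1}}+o(s^{1-q}) \tag{9}
$$

as $s\to+\infty$. Since also $p=1-1/s+o(s^{1-q})$, the function $g/(1+a_0)$ is feasible in (7). Thus $\|f\|_2^2\ge(1+a_0)^2C_q$.

Suppose that $f$ is rational and $\|f\|_2^2=C_q$. Then $a_0=0$, and $g$ is a rational minimizer. Being integrable, it has no real poles, and $g<1$ outside a finite set. Variations supported in $\{g<1\}$ show that $\omega^{2q-2}g$ is a polynomial of degree at most $q-2$. As $g$ has no pole at zero, $g=0$. This contradicts $\int g=\pi$.

3\) Take a nearly optimal $g$, and measure errors in the norm $\int(1+|\omega|)^{q-2}|g|+\|\omega^{q-1}g\|_{\mathcal L_2}$. Approximate $g$ by an even, continuous, compactly supported $g_1\le1$ with $g_1(0)=1$.

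Let $\mathcal R$ be the real span of $(1+\omega^2)^{-i}$, $i\ge q$. Weierstrass' theorem, applied to $(1+\omega^2)^qg_1$, approximates $g_1$ from $\mathcal R$ both in this norm and uniformly. The value at zero and the even moments up to order $q-2$ are independent functionals on $\mathcal R$. A small correction from a fixed finite-dimensional subspace therefore restores them exactly.

This gives $g\in\mathcal R$ with the moments in (7), $g(0)=1$, $g\le1+\eta$, and cost at most $C_q+\eta$. Define $p$ by (9) with $a_0=0$. By residues, $p\in\mathcal{RH}_\infty$ and $\operatorname{Re}p(j\omega)=1-g(\omega)$, so $p(0)=0$. By (9) and rationality, $p=1-1/s+O(s^{-q})$. The norm bound follows from (8). ∎

We can now state the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\gamma=(1+\varepsilon)\gamma_{\rm opt}$. Then, as $\varepsilon\downarrow0$:

1) If $\rho_P>1$, then $V(\gamma)\asymp\varepsilon^{-(2q-1)}$. The same holds if $q=1$, $\rho_P=1$ and $\kappa_+(1+\varepsilon)\to\infty$.

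2) Suppose that $\rho_P\le1$, that $q\ge2$, and that $\kappa\triangleq\kappa_0+\kappa_+(1+\varepsilon)$ has a positive limit, possibly $+\infty$. Then

$$
V(\gamma)\sim c^2\,C_q\,\frac{\kappa^{2q-1}}{\varepsilon^{2q-3}}. \tag{10}
$$

The right-hand side has order $\varepsilon^{-(2q-3)}$ if the limit is finite, and $\varepsilon^{-(4q-4)}$ if it is infinite.

3) Under the hypotheses of 2), $\liminf V_\ell(\gamma)/V(\gamma)>1$ for every fixed order $\ell$.

*Proof.* Put $\rho=(1+\varepsilon)\rho_1$. By Lemma 4, it suffices to estimate the infimum of $I[\Phi]$ over interpolants with $\|\Phi\|_\infty<\rho$.

*Property 1).* Theorem 1 gives the upper bounds. For the lower bound we need a sign with $\kappa_\sigma\asymp1/\varepsilon$. If $\rho_P=1$, the hypothesis provides $\sigma=+1$.

If $\rho_P>1$ and neither sign works, then $\ker\Pi(\rho_P)$ is orthogonal to $e$ and $e_2$. The Lyapunov equation for $\Pi$ then makes this nonzero kernel $Z'$-invariant. This is impossible, because $e$ is cyclic.

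Put $\Omega=\kappa_\sigma$, and suppose that $I[\Phi]=o(\Omega^{2q-1})$ along a sequence. The bound $|f(s)|\le\|f\|_2/\sqrt{2s}$, valid for $f\in\mathcal H_2$ and $s>0$, gives $\Phi(\Omega s)\to1$. By Lemma 5, $h_2(\pm\Omega s)\to1\pm1/(2s)$. Since $\Theta(\Omega s)\to1$, equation (6) yields

$$
\rho_P\Big(1-\frac1{4s^2}\Big)-\sigma\Big(1+\frac1{2s}\Big)^2\ge0\qquad\text{for all }s>0.
$$

This fails for small $s$, because $\rho_P+\sigma>0$.

*Lower bound in 2), and property 3).* Take $\sigma=+1$ and $\Omega=\kappa/\varepsilon$. Both $1/\Omega$ and $|\xi|/\Omega$ are $O(\varepsilon)$. Expanding $h_1$, $h_2$ and $\Phi_0$ at infinity gives

$$
(\Phi_+-\Phi_0)(\Omega s)=\varepsilon(1-1/s)+O(\varepsilon^2),\qquad (h_2^2/\Theta)(\Omega s)=1+O(\varepsilon). \tag{11}
$$

These estimates hold uniformly for complex $s$ with $|s|\ge s_0$, for each $s_0>0$. For $\Phi\in\mathcal{RH}_\infty$, define

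$$
f_\Phi(s)=\varepsilon^{-1}(s+1/\Omega)^{q-1}(\Phi_0-\Phi)(\Omega s),
\qquad\text{so that}\qquad
I[\Phi]=\frac{\kappa^{2q-1}}{\varepsilon^{2q-3}}\,\|f_\Phi\|_2^2. \tag{12}
$$

Consider a sequence $\varepsilon\downarrow0$ and interpolants with $\|\Phi\|_\infty<\rho$ for which $\|f_\Phi\|_2$ has a finite limit. Along a subsequence, $f_\Phi$ converges weakly in $\mathcal H_2$ to some $f$, and hence pointwise on $\mathbb C_+$. By (6) and (11),

$$
U(\Omega s)/\varepsilon\to1-1/s+s^{1-q}f(s).
$$

The limit has nonnegative real part by Lemma 5. Lemma 6 then gives

$$\lim\|f_\Phi\|_2^2\ge\|f\|_2^2\ge C_q,$$

which is the lower bound in (10).

If the controllers have order at most $\ell$, the functions $f_\Phi$ have bounded degree. Then $f$ is rational, and the last inequality is strict. So no such sequence attains the constant $C_q$. Once (10) is established, this proves 3).

*Upper bound in 2).* Fix $\eta>0$, take $p$ from part 3 of Lemma 6, and set

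$$
\Psi(s)=\Phi_+(s)\big(1-\varepsilon p(s/\Omega)\big).
$$

The properties $\operatorname{Re}p\ge-\eta$ and $p(0)=0$ give

$$
\|\Psi\|_\infty\le1+(1+\eta)\varepsilon+O(\varepsilon^2),\qquad \Psi(Z)=R(Z)+O(\varepsilon^2). \tag{13}
$$

We make two corrections of size $O(\varepsilon^2)$, one at infinity and one at $Z$.

Let $\lambda>1$ exceed the moduli of the poles of $p$. By (11),

$$
(\Phi_0-\Psi)(\Omega s)=\varepsilon(p-1+1/s)+O(\varepsilon^2).
$$

This holds at each fixed nonzero point of the axis, and uniformly on $|s|\ge\lambda$. On the latter set the remainder is analytic, including at infinity, so its first $q$ Taylor coefficients there are $O(\varepsilon^2)$. Hence there are real numbers $t_i=O(\varepsilon^2)$ such that

$$
\Psi_1=\Psi+\sum_{i=0}^{q-1}t_i(1+s/\Omega)^{-i}
$$

satisfies $\Psi_1-\Phi_0=O(s^{-q})$. It also satisfies (13).

For $s=j\omega\ne0$, we have $f_{\Psi_1}\to s^{q-1}(p-1+1/s)$. The convergence is dominated:

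- For $|\omega|\ge\lambda$, the Schwarz lemma at infinity gives $|f_{\Psi_1}|\le C/|\omega|$.
- For $|\omega|\le\lambda$, use $|\Phi_+(jt)-\rho|+|\Phi_0(jt)-1|\le C\min\{1,\kappa/|t|\}$. It gives $|(\Phi_0-\Psi_1)(j\Omega\omega)|\le C\varepsilon/(|\omega|+\varepsilon)$. Since $q\ge2$, we get $|f_{\Psi_1}|\le C$.

Thus $\lim\|f_{\Psi_1}\|_2^2\le C_q+\eta$.

Finally, $\Psi_1(Z)-R(Z)$ is a polynomial in $Z$ of size $O(\varepsilon^2)$. There is therefore a real polynomial $\psi$ of degree below $k$, with coefficients $O(\varepsilon^2)$, such that

$$\Phi=\Psi_1+\psi(s)(s+1)^{1-k-q}$$

is an interpolant. This correction changes $I[\cdot]^{1/2}$ by $O(\varepsilon^2)$. For small $\varepsilon$, we conclude that

$$
\|\Phi\|_\infty<1+(1+2\eta)\varepsilon,\qquad I[\Phi]\le(C_q+\eta+o(1))\frac{\kappa^{2q-1}}{\varepsilon^{2q-3}}.
$$

The quantity $\kappa$ is asymptotic either to a constant or to a constant multiple of $1/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(1+2\eta)$ and letting $\eta\downarrow0$ completes the proof. ∎

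**Remark 2.** Since $\kappa_0=\operatorname{tr}A-\operatorname{tr}A_F$ and $\kappa_+\ge0$, the sign condition in 2) holds whenever $\operatorname{tr}A\ge0$. Property 3) is an asymptotic counterpart of the theorem of Megretski (1994). It applies in particular to controllers of the plant's order, such as those of Cardoso and Raffo (2026).

## 5. Illustrative example

For $r\ge1$ and $\mu>1$, consider

$$
P_w(s)=\frac{s-1}{s^r(s-\mu)}
$$

in companion form, with $D=B$, $\mathbf n=(1,s,\dots,s^r)'$ and $A_y=(-1,1,0,\dots,0)$. Take $\Gamma_0=\Gamma_1=\operatorname{diag}\big(\binom r0,\dots,\binom rr\big)$. Then $\gamma_0=1$ and $d=(s+1)^{r+1}$, so

$$
\rho_P=-R(1)=\frac{2^{r+1}}{\mu-1},\qquad \kappa_0=\mu+r+1,\qquad \kappa_+(\rho)=2\,\frac{\rho+\rho_P}{\rho-\rho_P}.
$$

**Corollary 1.** For every $q\ge1$, both exponents in Theorem 1 are attained. This holds with measurement noise, and also with $E_y=0$.

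*Proof.* Take either $E_y=1$ and $r=q$, or $E_y=0$, $E_x=I$ and $r=q+1$. For $1<\mu<1+2^{r+1}$ we have $\rho_P>1$. For $\mu=1+2^{r+1}$ we have $\rho_P=1$ and $\kappa_+(1+\varepsilon)\sim4/\varepsilon$. Theorem 2 applies in both cases. ∎

For $r=2$, $E_y=1$ and any $E_x$, the three regimes are as follows.

| Pole | $\gamma_{\rm opt}$ | $V((1+\varepsilon)\gamma_{\rm opt})$ as $\varepsilon\downarrow0$ |
|---|---|---|
| $1<\mu<9$ | $8/(\mu-1)$ | $\asymp\varepsilon^{-3}$ |
| $\mu=9$ | $1$ | $\sim\frac{8\pi^2}{3}\,\varepsilon^{-4}$ |
| $\mu>9$ | $1$ | $\sim\frac{\pi^2}{24}\big(\mu+3+2\frac{\mu+7}{\mu-9}\big)^3\varepsilon^{-1}$ |

The exponent is largest at $\mu=9$, where the limit imposed by the unstable zero coincides with the Sobolev floor.

Divergence does not require an unstable zero. Consider the double integrator with $D=B$, position measurement, $\Gamma_0=\Gamma_1=I$, $E_x=0$ and $E_y=1$. Here $\kappa=2$, and (10) gives $V(1+\varepsilon)\sim\pi^2/(3\varepsilon)$. The lead controller

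$$
K(s)=-\frac{(2\Omega+1)s+\Omega}{s+\Omega+2},\qquad \Omega=\frac2\varepsilon,
$$

has $\Phi=(s+\Omega+2)/(s+\Omega)$, gain exactly $1+\varepsilon$, and $J=4/\varepsilon+1/2$. It attains the optimal exponent and misses the optimal constant by the factor $12/\pi^2\approx1.22$.

## 6. Conclusion

This work quantified how far the mean-square ultimate bound in stochastic $\mathcal W_\infty$ control can be reduced near the optimal index. Under Assumption 1, and over linear time-invariant controllers of all finite orders, the worst-case growth exponent is exactly $2q-1$ above the Sobolev floor and $\max\{1,4q-4\}$ at the floor. For matched single-input single-output plants at the floor, with $q\ge2$ and $\lim\kappa>0$, the leading term is (10), and every fixed order loses a constant factor. The remaining leading constants, plants with imaginary-axis zeros, and nonlinear controllers are not treated here.
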